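\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rema}[thm]{Remark}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\CP}{\operatorname{CP}}
\allowdisplaybreaks

\title{Distribution-free worst risk minimization\\ for nonlinear predictors under accumulated shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictors often face stronger distributional shifts than those seen in training. In linear structural equation models with additive shifts, the worst out-of-sample risk can be recovered from an observational and a shifted environment, but the known decomposition is tied to linear predictors and the squared loss. This paper treats nonlinear predictors and bounded or Lipschitz losses in linear functional systems. The noise and the shift are independent and have arbitrary unknown laws, with first moments in the Lipschitz case. Future shifts are sums of a random number of independent copies of the observed shift, at most $\gamma\ge1$ on average. Although the law of the shift need not be identified, we prove that the worst risk is identified, and we estimate it with an error of order $\gamma$ times the in-sample uniform error over the translates of the losses. For every translation-invariant class of classifiers of VC dimension $d\ge2$, the minimax excess worst risk from $n$ curves per environment has exact order $\min(1,\gamma\sqrt{d/n})$. We also prove a converse. Among all rules for extrapolating a shift, random sums are the only ones whose risk can be estimated uniformly over all systems for every bounded loss whose translates have finite VC dimension.
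\end{abstract}

\section{Introduction}

A predictor is trained under one set of conditions and used under another. When the training data come from several environments, the differences between them show which perturbations are possible, and it is natural to prepare for stronger perturbations of the same kind. Anchor regression \citep{anchor}, causal regularization \citep{kania} and DRIG \citep{drig} make this precise for linear structural equation models (SEMs) with additive shifts. \citet{KW} carried the idea to functional data. They showed that the worst risk over all shifts whose second moment is at most $\gamma$ times that of the observed shift equals
\begin{equation}\label{KW}
\gamma R_A+(1-\gamma)R_O ,
\end{equation}
where $R_A$ and $R_O$ are the risks in the shifted and the observational environment.

These guarantees concern linear predictors under the squared loss, as do their recent extensions by \citet{kostin}, \citet{londschien} and \citet{berarducci}. The corresponding training objectives can be written down for other losses and predictors \citep{kook}, but the worst-risk identity does not follow automatically, as \citet{yang} and \citet{londschien} point out. \citet{kostin} list classification among the open directions. Results for nonlinear predictors, such as those of \citet{christiansen} and \citet{kuehne}, address a different question, namely when a causal or invariant predictor is worst-case optimal. It remains to determine what two environments say about the out-of-sample error of a classifier of curves, a functional quantile regression or a neural network.

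There is an apparent obstacle. A general risk depends on the whole law of the shift, and the shift is only seen through unknown noise. Recovering its law is a deconvolution problem. The rates are logarithmic already for known Gaussian noise on the line \citep{fan}, an unknown noise law adds a further error \citep{neumann}, and the solution need not be unique if the characteristic function of the noise vanishes on an open set. Counterfactual laws in additive models have accordingly been estimated by regularized division of characteristic functions. The closest instance that we know of is \citet{bonhomme}.

The aim of this paper is to show that one family of out-of-sample environments escapes this obstacle, to find the statistical cost of protecting against it, and to show that it is the only such family. Section~\ref{sec:model} gives the model. In Section~\ref{sec:decomp} we let independent copies of the observed shift accumulate, and prove a decomposition with the weights of \eqref{KW} at the level of laws. The worst risk is then a Lipschitz function of the two observed laws, whatever the noise. In Section~\ref{sec:est} we estimate the worst risk minimizer for bounded or Lipschitz losses. We prove that the minimax rate is $\min(1,\gamma\sqrt{d/n})$ for $\gamma\ge1$ and every translation-invariant class of classifiers of VC dimension $d\ge2$. In Section~\ref{sec:rules} we consider all conceivable rules for extrapolating a shift, and prove that only random sums can be learned uniformly over all systems for all bounded losses whose translates have finite VC dimension.

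The proofs, which are in the appendix, use several classical tools. The decomposition is a two-sided form of the Lindeberg telescoping sum, as used for convolution-contracting metrics by \citet{zolotarev}. The estimator is a minimum distance fit of a mixing law in the manner of \citet{deely}. The lower bounds use the methods of Assouad and Le Cam \citep{tsybakov} and moment matching \citep{lepski}. Section~\ref{sec:rules} uses the description of the functions that operate on characteristic functions \citep{herz,konheim}.

\section{Functional structural equation models}\label{sec:model}

\subsection{Functional system observed in two environments}

Let $H=L^2([0,1])^{p+1}$. Following \citet{KW}, a shift $A'$ generates the environment
\begin{equation}\label{SEM}
Z^{A'}=(Y^{A'},X^{A'})=\cS(A'+\epsilon).
\end{equation}
Here $Y^{A'}$ is the target curve and $X^{A'}$ consists of $p$ covariate curves. The operator $\cS$ is bounded and linear, typically $\cS=(I-\mathcal T)^{-1}$ for a structural operator $\mathcal T$. The noise $\epsilon$ is independent of $A'$ and has the same law in all environments. Its coordinates may be dependent, and the shift may act on the target. Unless stated otherwise, we assume neither centring nor moments.

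A \emph{system} is a triple $(\cS,\epsilon,A)$, all of which is unknown. We observe two independent samples of size $n$, one of $Z^O=\cS\epsilon$ and one of $Z^A$. Products and powers of measures will always mean convolutions. Put
\[
\mu=\law(\cS\epsilon),\qquad \alpha=\law(\cS A),\qquad P_j=\mu\alpha^j,\quad j=0,1,2,\ldots
\]
The data come from $P_0$ and $P_1$. For a square integrable shift $A$, the set in \eqref{KW} is
\[
C^\gamma(A)=\{A':\ \E[A'\otimes A']\preceq\gamma\,\E[A\otimes A]\}.
\]

\subsection{Losses and their translates}

Each predictor $f$ in a class $\cF$ has a Borel loss $\ell_f:H\to\R$ and risk $R_{A'}(f)=\E\,\ell_f(Z^{A'})$. We write $R_j(f)=\int\ell_f\,dP_j$ and work under one of two conditions.
\begin{itemize}
\item[(B)] The losses take values in a common bounded interval.
\item[(L)] The losses are nonnegative with a common Lipschitz constant, and all laws considered have a finite first moment.
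\end{itemize}
Let $\cL=\{\ell_f(\cdot+w):f\in\cF,\ w\in H\}$ be the class of translates. For a signed measure $\eta$ of total mass zero, put
\[
\|\eta\|_{\cL}=\sup_{g\in\cL}\Big|\int g\,d\eta\Big| .
\]
By Fubini's theorem, every probability measure $K$ satisfies
\begin{equation}\label{contract}
\|K\eta\|_{\cL}\le\|\eta\|_{\cL}.
\end{equation}
Passing to translates often adds nothing. This is so when the loss is a function of $y-f(x)$ and $\cF$ is closed under translation of its input and output, as for linear models with an intercept, trees, and networks with free biases.

We write $\|\eta\|_1=|\eta|(H)$. The VC dimension of a class of real functions is that of its subgraphs. Whenever we estimate with a class of functions, we assume that it is pointwise measurable \citep[Section 2.3]{vdvw} and take measurable versions of approximate minimizers.

\subsection{Example: leaving the squared loss}\label{sec:example}

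Consider the chain $X(1)\to Y\to X(2)$ given by
\[
X(1)=\epsilon(2),\qquad Y=X(1)+\epsilon(1),\qquad X(2)=Y+a\phi ,
\]
where $\|\phi\|=1$ and the random number $a$ is the shift. Take the predictor $f(x)=x(2)$.

\begin{ex}\label{ex1}
Let $a=\pm1$ with equal probability and $\ell_f=1\{\|y-f(x)\|>1\}$. Then $R_O=R_A=0$, so \eqref{KW} is zero for every $\gamma$. The sum of two independent copies of the shift belongs to $C^2(A)$ and has risk $1/2$.
\end{ex}

\begin{ex}\label{ex2}
Let $\ell_f=1\{\langle f(x)-y,\phi\rangle>0\}$ and $\gamma>0$. If $a=0$, the worst risk over $C^\gamma(A)$ is $0$. If $a=\pm1$ with probability $q/2$ each and $a=0$ otherwise, then $C^\gamma(A)$ contains the constant shift $a'=\sqrt{\gamma q}$, and the worst risk is $1$. As $q\to0$, samples of a fixed size cannot tell the two cases apart.
\end{ex}

Thus \eqref{KW} fails for general losses, and the worst risk over $C^\gamma(A)$ need not have any uniformly consistent estimator. Both the formula and the shift set have to be reconsidered.

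\section{Worst risk decomposition for accumulated shifts}\label{sec:decomp}

\begin{defin}{\bf Accumulated shifts.}
For $\gamma>0$, let $D^\gamma(A)$ be the set of shifts $A_1+\cdots+A_N$, where $A_1,A_2,\ldots$ are independent copies of $A$, and $N\in\{0,1,2,\ldots\}$ is independent of them with $\E N\le\gamma$. The worst risk of $f$ is
\begin{equation}\label{W}
W_\gamma(f)=\sup_{A'\in D^\gamma(A)}R_{A'}(f)=\sup_{\E N\le\gamma}\E\,R_N(f).
\end{equation}
\end{defin}

The set contains steady accumulation as well as rare long bursts. By Jensen's inequality, $\gamma\mapsto W_\gamma(f)$ is the least nondecreasing concave majorant of the points $(j,R_j(f))$. For centred shifts it extends \eqref{KW}.

\begin{prop}\label{prop:compare}
\begin{itemize}
\item[1)] Suppose that $A$ and $\epsilon$ are square integrable and $\E A=0$. Then $D^\gamma(A)\subseteq C^\gamma(A)$. For a bounded linear predictor and the squared loss, \eqref{W} equals $\gamma R_A+(1-\gamma)R_O$.
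\item[2)] Under (L), if $\ell_f$ is convex, then $W_\gamma(f)$ is also the worst risk over all shifts that are dominated in the convex order by a member of $D^\gamma(A)$.
\end{itemize}
\end{prop}

For a centred Gaussian $A$ and integer $\gamma$, the larger set in 2) contains every centred Gaussian member of $C^\gamma(A)$.

The characteristic function of $P_k$ is $\varphi_{P_1}^k/\varphi_{P_0}^{k-1}$ wherever the denominator is nonzero, which suggests an unstable problem. The next result shows that it is stable. Any two systems satisfy one and the same linear decomposition.

\begin{thm}\label{thm:decomp}{\bf Risk decomposition.}
Let $P_j=\mu\alpha^j$ and $P_j'=\mu'(\alpha')^j$, where $\mu,\alpha,\mu',\alpha'$ are arbitrary laws on $H$. For every $k\ge1$ there are probability measures $K_1,K_0$, depending only on $k,\alpha,\alpha'$, such that both
\begin{equation}\label{decomp}
P_k=k\,K_1P_1+(1-k)\,K_0P_0
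\qquad\text{and}\qquad
P_k'=k\,K_1P_1'+(1-k)\,K_0P_0' .
\end{equation}
Consequently, under (B) or (L), for every $k\ge0$,
\begin{equation}\label{stable}
\|P_k-P_k'\|_{\cL}\le k\,\|P_1-P_1'\|_{\cL}+|k-1|\,\|P_0-P_0'\|_{\cL}.
\end{equation}
\end{thm}

\begin{corollary}\label{cor:ident}
The laws $P_0$ and $P_1$ determine every $P_k$, whether or not they determine $\alpha$. Under (B) or (L), the worst risks of any two systems satisfy
\[
\sup_{f\in\cF}|W_\gamma(f)-W_\gamma'(f)|\le\gamma\|P_1-P_1'\|_{\cL}+(\gamma+1)\|P_0-P_0'\|_{\cL}.
\]
\end{corollary}

In Example~\ref{ex1}, $R_j\le j/4$ with equality at $j=0,2$, so $W_\gamma=\gamma/4$ for $\gamma\le2$. The two observed laws reveal this although both observed risks vanish. In Example~\ref{ex2}, $W_\gamma\le\gamma q$ and the discontinuity has disappeared.

\section{Estimation of the worst risk minimizer}\label{sec:est}

In this section we construct an estimator, give its rates for several classes of predictors, and show that it is minimax optimal for classification.

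\subsection{The estimator}

Let $\widehat P_0$ and $\widehat P_1$ be the empirical measures. First choose a law $\hat\alpha$ that makes the perturbed observational sample resemble the shifted sample,
\begin{equation}\label{fit}
\|\widehat P_0\hat\alpha-\widehat P_1\|_{\cL}\le\inf_{\alpha'}\|\widehat P_0\alpha'-\widehat P_1\|_{\cL}+\frac1n .
\end{equation}
Then apply this perturbation repeatedly:
\[
\widehat R_j(f)=\int\ell_f\,d(\widehat P_0\hat\alpha^j),\qquad
\widehat W_\gamma(f)=\sup_{\E N\le\gamma}\sum_{j\ge0}\mathbb P(N=j)\widehat R_j(f).
\]
Finally let $\hat f_\gamma$ minimize $\widehat W_\gamma$ over $\cF$ to within $1/n$. No bandwidth, truncation level or eigenbasis is needed. The law $\hat\alpha$ may be far from $\alpha$, and any solution of \eqref{fit} will do. Define the in-sample error
\[
\Delta_n=\|\widehat P_0-P_0\|_{\cL}+\|\widehat P_1-P_1\|_{\cL}+1/n .
\]

\begin{thm}\label{thm:upper}
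Assume (B) or (L). For every sample, every $j\ge0$ and every $\gamma>0$,
\begin{align*}
\sup_{f\in\cF}|\widehat R_j(f)-R_j(f)|&\le(2j+1)\Delta_n,\\
\sup_{f\in\cF}|\widehat W_\gamma(f)-W_\gamma(f)|&\le(2\gamma+1)\Delta_n,\\
W_\gamma(\hat f_\gamma)-\inf_{f\in\cF}W_\gamma(f)&\le(4\gamma+3)\Delta_n .
\end{align*}
\end{thm}

\subsection{Consistency and rates}

To give a nonlinear counterpart of function-on-function regression, define networks on $L^2([0,1])^p$ with unrestricted biases and widths by
\begin{align*}
\cN_0&=\{\langle v,\cdot\rangle+c:\ \|v\|\le1,\ c\in\R\},\\
\cN_{l+1}&=\Big\{c+\sum_{i=1}^m a_i(g_i)_+:\ m\ge1,\ g_i\in\cN_l,\ \sum_i|a_i|\le1,\ c\in\R\Big\}.
\end{align*}
Let $\cF_{L,B}$ consist of the jointly measurable predictors $f(x)_t=b(t)+\lambda(t)g_t(x)$ with $g_t\in\cN_L$, $\|\lambda\|_{L^2}\le B$ and $f(0)\in L^2$. For $L=0$ these are the regressions $b(t)+\int\beta(t,\tau)x_\tau\,d\tau$ with $\|\beta\|_{L^2}\le B$.

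\begin{corollary}\label{cor:rates}
The error $\Delta_n$ in Theorem~\ref{thm:upper} satisfies the following bounds.
\begin{itemize}
\item[1)] Under (L), $\Delta_n\to0$ almost surely, with no further condition on $\cF$.
\item[2)] If the losses take values in $[0,1]$ and $\cL$ has VC dimension at most $d\ge1$, then $\E\Delta_n\le C\sqrt{d/n}$ for a universal constant $C$.
\item[3)] Let $\cF=\cF_{L,B}$ and $\ell_f(y,x)=\int_0^1\rho(y_t-f(x)_t)\,dt$, where $\rho\ge0$ is convex and $1$-Lipschitz. If $Z^O$ and $Z^A$ are square integrable, then
\[
\E\Delta_n\le30\cdot5^L(1+B)\,\frac{(\E\|Z^O\|^2)^{1/2}+(\E\|Z^A\|^2)^{1/2}}{\sqrt n}+\frac1n .
\]
\end{itemize}
\end{corollary}

Part 3) covers the absolute, quantile and Huber losses. Its rate requires only second moments, and no smoothness of the curves or decay of eigenvalues.

\begin{rema}
The proofs of Theorems~\ref{thm:decomp} and \ref{thm:upper} and of part 1) hold in any separable Banach space. On continuous curves they give consistency for uniformly Lipschitz predictors under the loss $\sup_t|y_t-f(x)_t|$. Theorem~\ref{thm:upper} also holds when $\widehat P_0,\widehat P_1$ are built from discretized curves, in which case the discretization error enters through $\Delta_n$.
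\end{rema}

\subsection{The minimax rate}

Fix a unit vector $e\in L^2([0,1])$ and consider predicting the label $\sgn\langle Y,e\rangle$, with $\sgn0=1$. For example, $e\equiv1$ asks whether the mean level of the target is nonnegative.

\begin{thm}\label{thm:minimax}{\bf Minimax worst risk.}
There are universal constants $c_0,C_0>0$ with the following property. Let $\cF$ be any class of $\{-1,1\}$-valued functions of the covariates that is closed under translations and has VC dimension $d\in[2,\infty]$. Let $\ell_f=1\{f(x)\ne\sgn\langle y,e\rangle\}$. Then, for all $n\ge1$ and $\gamma\ge1$,
\[
c_0\min\Big(1,\gamma\sqrt{\tfrac dn}\Big)\le
\inf_{\hat f}\sup_{(\cS,\epsilon,A)}\E\Big[W_\gamma(\hat f)-\inf_{f\in\cF}W_\gamma(f)\Big]
\le C_0\min\Big(1,\gamma\sqrt{\tfrac dn}\Big).
\]
The upper bound is attained by $\hat f_\gamma$.
\end{thm}

The in-sample minimax rate is $\min(1,\sqrt{d/n})$. Hence such a class can be learned under accumulated shifts exactly when it can be learned in sample, and protection at level $\gamma$ multiplies the sample size by a factor of order $\gamma^2$. In particular, uniformly consistent worst risk minimization at levels $\gamma_n\ge1$ is possible if and only if $\gamma_n\sqrt{d/n}\to0$.

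\subsection{The role of the translates}

In sample, the expectation of one bounded loss can always be estimated at rate $n^{-1/2}$. One might hope that the translates in Theorem~\ref{thm:upper} could be dropped. They cannot.

\begin{prop}\label{prop:single}
There is a Borel set $E\subset H$ such that, for every $n$ and every estimator $\widehat R$,
\[
\sup_{(\cS,\epsilon,A)}\E|\widehat R-P_2(E)|\ge\tfrac12 .
\]
This holds already for $\cS=I$ and symmetric, square integrable noise and shift.
\end{prop}

\section{The shifts that can be extrapolated}\label{sec:rules}

Accumulation is one of many ways to make a shift stronger. One could dilate it, replace it by a Gaussian shift, take a fractional convolution power when one exists, or add and subtract copies. In this section we consider all such rules at once.

An \emph{extrapolation rule} is any map $\Gamma$ from laws on $H$ to laws on $H$. It assigns the law of a future shift to the law of the observed one. No continuity or other regularity is assumed. A \emph{VC loss} is a bounded Borel function $\ell$ whose translates form a pointwise measurable class of finite VC dimension. Define
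\[
\mathcal E_n(\Gamma,\ell)=\inf_{\widehat R}\sup_{(\cS,\epsilon,A)}\E\big|\widehat R-\E\,\ell(Z^{A'})\big|,
\qquad \law(A')=\Gamma(\law A).
\]

\begin{thm}\label{thm:rules}{\bf Characterization of learnable extrapolations.}
For an extrapolation rule $\Gamma$, the following are equivalent.
\begin{itemize}
\item[1)] $\mathcal E_n(\Gamma,\ell)\to0$ for every VC loss $\ell$.
\item[2)] There is a random variable $N\in\{0,1,2,\ldots\}$ such that $\Gamma(\alpha)=\sum_{j\ge0}\mathbb P(N=j)\,\alpha^j$ for all laws $\alpha$.
\end{itemize}
In this case, for $\ell=1\{\langle z,u\rangle\le0\}$ with $u\ne0$, we have, up to universal constants,
\begin{equation}\label{price}
\mathcal E_n(\Gamma,\ell)\asymp\E\min\Big(1,\frac{N+1}{\sqrt n}\Big),
\qquad
\sup_n\sqrt n\,\mathcal E_n(\Gamma,\ell)\asymp1+\E N .
\end{equation}
\end{thm}

This explains both parts of the definition of $D^\gamma(A)$. Distribution-free estimation forces the form $A_1+\cdots+A_N$, and the constraint $\E N\le\gamma$ bounds its statistical cost. The proof that 1) implies 2) uses only boundedly invertible operators $\cS$.

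\begin{rema}
The shift $\sqrt\gamma A$, which attains the worst risk in \eqref{KW}, fails 1) for every positive $\gamma\ne1$. Indeed, a nonzero constant $A$ would force $\E N=\sqrt\gamma$, and a nonzero centred Gaussian $A$ would force $\E N=\gamma$. Even the reflection $-A$ fails 1). The theorem concerns uniformity over all systems, so other rules may be learnable on restricted families of laws.
\end{rema}

\section{Conclusion}

For linear functional SEMs, two environments determine the worst risk of a nonlinear predictor under accumulated shifts, for bounded or Lipschitz losses. The dependence on the observed laws is Lipschitz, with constants that do not involve the noise or the dimension. This gives the exact minimax rate for translation-invariant classes of classifiers, and root-$n$ bounds for norm-bounded functional networks under convex Lipschitz losses. Conversely, random sums are the only extrapolations that can be learned uniformly over all systems for all VC losses.

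Some questions remain. The system itself is linear throughout. The untruncated squared loss with nonlinear predictors satisfies neither (B) nor (L) and is not covered. Finally, \eqref{fit} is a convex problem over an infinite-dimensional set, and we have not studied its computational cost.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:compare}}
\begin{proof}
If $\E A=0$, the second moment operator of $A_1+\cdots+A_N$ is $\E N\cdot\E[A\otimes A]$, which gives the inclusion. The squared loss of a linear predictor is $\|Mz\|^2$ for a bounded operator $M$. All cross terms vanish, so $R_j=R_0+j\,\E\|M\cS A\|^2$. This is affine and nondecreasing in $j$, which proves 1). Part 2) holds because $a\mapsto\E\,\ell_f(\cS(a+\epsilon))$ is convex and Lipschitz.
\end{proof}

\subsection{Proof of Theorem \ref{thm:decomp} and Corollary \ref{cor:ident}}
\begin{proof}
For $k=1$ take $K_0=K_1=\delta_0$. For $k\ge2$ take
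\[
K_1=\frac1k\sum_{j=0}^{k-1}\alpha^j(\alpha')^{k-1-j},\qquad
K_0=\frac1{k-1}\sum_{j=1}^{k-1}\alpha^j(\alpha')^{k-j}.
\]
Since convolution is commutative,
\[
kK_1\alpha=\alpha^k+(k-1)K_0,\qquad kK_1\alpha'=(\alpha')^k+(k-1)K_0 .
\]
Convolving the first identity with $\mu$ and the second with $\mu'$ gives \eqref{decomp}. Subtracting and applying \eqref{contract} gives \eqref{stable}; under (L) both $K_0$ and $K_1$ have a first moment. The case $k=0$ is trivial.

If $P_0=P_0'$ and $P_1=P_1'$, then \eqref{decomp} gives $P_k=P_k'$. The bound in the corollary follows by averaging \eqref{stable} over the law of $N$, using $\E|N-1|\le\gamma+1$, and taking suprema.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Write $d_i=\|\widehat P_i-P_i\|_{\cL}$. The true law $\alpha$ is a candidate in \eqref{fit}, and by \eqref{contract},
\[
\|\widehat P_0\alpha-\widehat P_1\|_{\cL}\le\|(\widehat P_0-P_0)\alpha\|_{\cL}+d_1\le d_0+d_1 .
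\]
Hence $\|\widehat P_0\hat\alpha-P_1\|_{\cL}\le d_0+2d_1+1/n$. Applying \eqref{stable} with $(\mu',\alpha')=(\widehat P_0,\hat\alpha)$ gives
\[
\|\widehat P_0\hat\alpha^j-P_j\|_{\cL}\le j(d_0+2d_1+1/n)+|j-1|d_0\le(2j+1)\Delta_n .
\]
This proves the first claim. Averaging over $N$ and taking suprema proves the second. The third follows by using the second twice and adding the tolerance $1/n\le\Delta_n$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rates}}
\begin{proof}
Under (L), $\|\widehat P_i-P_i\|_{\cL}$ is at most the Lipschitz constant times the $1$-Wasserstein distance. That distance tends to zero almost surely, because the empirical measures converge weakly and their first absolute moments converge. This proves 1). Part 2) is the standard entropy bound for VC classes \citep[Theorems 2.6.7 and 2.14.1]{vdvw}.

For 3) we peel off layers as in \citet{bartlett}, with an additional argument for the unrestricted biases.

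\textbf{Step 1: One layer.}
Let $\xi_1,\ldots,\xi_n$ be independent copies of a square integrable element $\xi$ of a Hilbert space. Let $\sigma_i$ be independent random signs, and put
\[
s=\Big(\frac{\E\|\xi\|^2}{n}\Big)^{1/2},\qquad
r(\cG)=\Big(\E\sup_{g\in\cG}\Big|\frac1n\sum_i\sigma_ig(\xi_i)\Big|^2\Big)^{1/2}.
\]
Let $\cG_0$ be the linear functionals of norm at most one, so that $r(\cG_0)=s$. Let $\cG_{l+1}$ be the pointwise closed, absolutely convex hull of $\{|g+w|-|w|:g\in\cG_l,\ w\in\R\}$. All these functions are $1$-Lipschitz and vanish at zero, so they are bounded in absolute value by $M(\xi)=\|\xi\|$.

As $\cG_l$ is symmetric, it suffices to consider $w=-a\le0$. Then
\[
|g-a|-a=2(g-a)_+-g,\qquad (g-a)_+=(g-a\wedge M)_+ .
\]
The contraction principle \citep[Theorem 4.12]{ledoux} says that composition with a $1$-Lipschitz function vanishing at zero multiplies $r$ by at most $2$. Hence
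\[
r(\cG_{l+1})\le5\,r(\cG_l)+4\,r(\{a\wedge M:a\ge0\}).
\]
Given the $\xi_i$, order them so that $M_i=\|\xi_i\|$ is nondecreasing. The ratios $(a\wedge M_i)/M_i\in[0,1]$, read as $1$ if $M_i=0$, are then nonincreasing. Summation by parts gives
\[
\sup_{a\ge0}\Big|\sum_i\sigma_i(a\wedge M_i)\Big|\le\max_j\Big|\sum_{i\le j}\sigma_iM_i\Big| .
\]
By Doob's inequality, $r(\{a\wedge M\})\le2s$. Thus $r(\cG_{l+1})\le5r(\cG_l)+8s$, and $r(\cG_l)\le3\cdot5^ls$.

\textbf{Step 2: Convex Lipschitz functions.}
A convex $1$-Lipschitz function $\rho$ satisfies $\rho(v)-\rho(0)=\int(|v-a|-|a|)\,m(da)$ for a probability measure $m$ on $[-\infty,\infty]$. Here the integrand is $\mp v$ at $a=\pm\infty$, and $m$ has distribution function $(1+\rho')/2$. Apply this to $v\mapsto\rho(cv+w)/c$ to obtain
\begin{equation}\label{compose}
\frac{\rho(cg+w)-\rho(w)}{c}\in\cG_{l+1}\qquad\text{for } g\in\cG_l,\ c>0,\ w\in\R .
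\end{equation}
In particular $\cG_l\subseteq\cG_{l+1}$, and by induction $g-g(0)\in\cG_L$ for every $g\in\cN_L$.

\textbf{Step 3: Integration over time.}
Fix $P\in\{P_0,P_1\}$, let $Z=(Y,X)\sim P$, and use jointly measurable versions of the curves. Let $D_t$ be the largest deviation between the empirical and the true mean of $g(Y_t,X)$ over $g\in\cG_{L+1}$. By symmetrization and Step 1, for almost every $t$,
\[
\E D_t^2\le(6\cdot5^{L+1})^2\,(\E Y_t^2+\E\|X\|^2)/n .
\]
The class $\cN_L$ is closed under translation of its input. In any translate of $\ell_f$, the argument of $\rho$ at time $t$ is therefore a constant plus $(1+|\lambda(t)|)h_t(y_t,x)$, with $h_t\in\cG_L$. By \eqref{compose} and the Cauchy--Schwarz inequality,
\[
\|\widehat P-P\|_{\cL}\le\sup_{\|\lambda\|\le B}\int_0^1(1+|\lambda(t)|)D_t\,dt\le(1+B)\Big(\int_0^1D_t^2\,dt\Big)^{1/2}.
\]
Taking expectations proves 3).
\end{proof}

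\subsection{Proof of Theorem \ref{thm:minimax}}
\begin{proof}
\textbf{Step 1: The upper bound.}
The excess worst risk is at most one, so let $d<\infty$. A translate of $\ell_f$ is determined by a member of $\cF$ and a threshold for $\langle y,e\rangle$. By Sauer's lemma, the translates produce at most $(m+1)(3m/d)^d$ patterns on $m\ge d$ points. Hence $\cL$ has VC dimension $O(d)$. Now apply Theorem~\ref{thm:upper} and Corollary~\ref{cor:rates}.

\textbf{Step 2: A shift hidden in the noise.}
Put $m=d-1$, or $m=n$ if $d=\infty$. By translation invariance, $\cF$ shatters a set $\{0,x_1,\ldots,x_m\}$ of $m+1$ points. Set
\[
c=\frac1{56},\qquad h=\min\Big(\frac c{14},\ \gamma\sqrt{\frac mn}\Big).
\]
Let $\nu$ be the law of $(Ve,x_J)$, where $V$ is uniform on $[-1,1]$ and $J$ is independent and uniform on $\{1,\ldots,m\}$. For $\sigma\in\{-1,1\}^m$, let $s_\sigma$ be the signed measure with density $\sigma_J\sgn V$ with respect to $\nu$. It has total mass zero and $\|s_\sigma\|_1=1$.

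Write $\CP(\kappa)=\exp(-\kappa(H))\sum_j\kappa^j/j!$ for the compound Poisson law with finite intensity measure $\kappa$. Take $\cS=I$ and
\[
\mu=\CP(c\nu),\qquad\alpha=\CP\big(\tfrac c\gamma(\nu+hs_\sigma)\big).
\]
Then $P_j=Q_{t_j,h}$, where $t_j=cj/\gamma$ and $Q_{t,h}=\CP((c+t)\nu+ths_\sigma)$. For any classifier $f$, define
\[
r(t,f)=\int f(x)\sgn\langle y,e\rangle\,dQ_{t,h},\qquad a_\sigma(f)=\frac1m\sum_{i=1}^m\sigma_if(x_i).
\]
Thus $R_j(f)=(1-r(t_j,f))/2$.

Under $Q_{t,0}$, given any positive number of jumps, the label is a fair sign independent of the covariates. The integral under $Q_{t,0}$ is therefore $f(0)\phi(t)$, with $\phi(t)=\exp(-c-t)$. For $0\le h'\le h$,
\[
\partial_{h'}Q_{t,h'}=t\,s_\sigma Q_{t,h'},\qquad\|Q_{t,h'}-\delta_0\|_1\le2\min(1,c+t).
\]
The integral of $f(x)\sgn\langle y,e\rangle$ against $s_\sigma$ is $a_\sigma(f)$. Integrating over $h'$ gives
\begin{equation}\label{margin}
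\big|r(t,f)-f(0)\phi(t)-th\,a_\sigma(f)\big|\le2th\min(1,c+t).
\end{equation}

\textbf{Step 3: The worst risk of a good classifier.}
Choose $f_\sigma\in\cF$ with $f_\sigma(0)=1$ and $f_\sigma(x_i)=\sigma_i$. Let $k=\lfloor\gamma\rfloor$, so that $t_k\le c<t_{k+1}\le2c$. Let $\lambda$ be the affine function that agrees with $\phi$ at $t_k$ and $t_{k+1}$. We claim that
\begin{equation}\label{line}
r(t_j,f_\sigma)\ge\lambda(t_j)+(1-8c)\,t_jh\qquad\text{for all }j\ge0 .
\end{equation}
By convexity, $\phi(t_j)\ge\lambda(t_j)$ for all $j$. For $t_j\le3c$, the claim therefore follows from \eqref{margin}.

For larger $t$, note that $g=\phi-\lambda$ is convex, vanishes at $t_{k+1}$, and is nondecreasing from there on. Hence $g(t)/t$ is nondecreasing for $t\ge t_{k+1}$. Since $g''\ge\exp(-4c)$ on $[2c,3c]$, we get for $t\ge3c$
\[
\frac{g(t)}t\ge\frac{g(3c)}{3c}\ge\frac{c\exp(-4c)}6\ge\frac c7\ge2h .
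\]
Then \eqref{margin} gives $r(t,f_\sigma)\ge\phi(t)-th\ge\lambda(t)+th$, which completes the proof of \eqref{line}.

The right side of \eqref{line} is affine in $t_j$. It is decreasing, since $\lambda'\le-\exp(-3c)<-h$. If $\E N\le\gamma$, then $\E t_N\le c$, and consequently
\[
W_\gamma(f_\sigma)\le\tfrac12\big(1-\lambda(c)-(1-8c)ch\big).
\]

\textbf{Step 4: The worst risk of an arbitrary classifier.}
Take $N\in\{k,k+1\}$ with mean $\gamma$. Then $t_N\le2c$, $\E t_N=c$ and $\E\phi(t_N)=\lambda(c)$. By \eqref{margin},
\[
W_\gamma(f)\ge\tfrac12\big(1-\lambda(c)-(a_\sigma(f)+6c)ch\big).
\]
Since $14c=1/4$, Step 3 yields
\begin{equation}\label{excess}
W_\gamma(f)-W_\gamma(f_\sigma)\ge\frac{ch}2\Big(\frac34-a_\sigma(f)\Big).
\end{equation}

\textbf{Step 5: The information in the data.}
The observational sample does not depend on $\sigma$. Each shifted observation is the sum of the points of a Poisson process whose intensity has a density of at least $c$ with respect to $\nu$. Flipping one coordinate of $\sigma$ changes this density by $2ch/\gamma$ on a set of $\nu$-measure $1/m$.

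The Kullback--Leibler divergence between Poisson processes with densities $v,v'$ is
\[
\int\big(v\log(v/v')-v+v'\big)\,d\nu\le\int\frac{(v-v')^2}{v'}\,d\nu .
\]
The divergence between the two laws of the data is therefore at most $4cnh^2/(\gamma^2m)\le1/14$. By Pinsker's inequality, the probability of any event changes by at most $1/4$.

For uniformly distributed $\sigma$, every estimator thus has $\E[\sigma_i\hat f(x_i)]\le1/4$ for each $i$. By \eqref{excess}, its average excess worst risk is at least $ch/4$. This proves the lower bound.
\end{proof}

\subsection{Proof of Proposition \ref{prop:single}}
\begin{proof}
Let $\psi$ be the probability density proportional to $(\sin(x/12)/x)^4$. It has a finite variance, and its characteristic function $\varphi_\psi$ vanishes outside $[-1/3,1/3]$. For $0\le t\le1/2$, let $\nu_t$ be the law with density $(1+2t\cos x)\psi(x)$. Its characteristic function is
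\[
\varphi_\psi(u)+t\varphi_\psi(u-1)+t\varphi_\psi(u+1).
\]
The three terms have disjoint supports. Hence $\nu_s\nu_t$ depends only on $st$, and $\int\cos x\,d\nu_t=t$.

Let $(e_j)$ be an orthonormal basis of $H$, and use the coordinates $z_j=j\langle z,e_j\rangle$. Given $m_j\in[1/4,1/2]$, let the noise and the shift have independent coordinates with laws $\nu_{m_j}$ and $\nu_{1/(8m_j)}$, respectively. Both are symmetric and square integrable in $H$. The law $P_1$ does not depend on $(m_j)$, while $\E\cos z_j=1/(64m_j)$ under $P_2$. Define
\[
E=\Big\{z:\ \limsup_{J\to\infty}\frac1J\sum_{j\le J}\cos z_j>\frac{\log2}{16}\Big\}.
\]

Given $n$, let $q$ be the Legendre polynomial of degree $n+1$ on $[1/4,1/2]$, normalized so that $|q|\le1$. The derivative of order $n+1$ of $1/m$ has constant sign, so Rodrigues' formula gives $\int q(m)m^{-1}dm\ne0$. Choose the sign of $q$ to make this integral positive.

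Consider the two priors under which the $m_j$ are independent with density $4(1+q)$, or with density $4(1-q)$. Given $m_j$, the joint density of the $j$th coordinates of the observational sample is a polynomial of degree at most $n$ in $m_j$. The two priors therefore give the same law to the data.

The mean of $1/(64m_j)$ exceeds $(\log2)/16$ under the first prior and is smaller under the second. By the strong law of large numbers and Fubini's theorem, $P_2(E)=1$ almost surely under the first prior and $P_2(E)=0$ almost surely under the second. The claim follows from $|\widehat R-1|+|\widehat R|\ge1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rules}}

We use the following theorem of \citet{konheim}, which builds on \citet{herz}. Suppose that $F$ is a function on the closed unit disc such that $F\circ\varphi$ is a characteristic function for every characteristic function $\varphi$ on $\R$. Then
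\begin{equation}\label{herz}
F(\zeta)=\sum_{j,k\ge0}c_{jk}\zeta^j\bar\zeta^k,\qquad c_{jk}\ge0,\quad\sum_{j,k}c_{jk}=1 .
\end{equation}

\begin{proof}
We call $\E\,\ell(Z^{A'})$ the future risk, and write $\varphi_\alpha(u)=\int e^{i\langle u,z\rangle}\alpha(dz)$. In Steps 1 to 5 we assume 1).

\textbf{Step 1: Systems that cannot be distinguished.}
Estimators may be truncated at $\pm\|\ell\|_\infty$. Hence, for two systems with the same $P_0$ and for every $n$, the future risks differ by at most
\[
2\mathcal E_n(\Gamma,\ell)+n\|\ell\|_\infty\|P_1-P_1'\|_1 .
\]
By 1), this difference tends to zero along any sequence of such pairs with $\|P_1-P_1'\|_1\to0$. This holds for each VC loss, and hence for complex linear combinations of VC losses.

We need a periodic version. Fix $u\ne0$ and write $z=\theta u/\|u\|^2+v$, with $\theta=\langle u,z\rangle$ and $v\perp u$. For a finite signed measure $\eta$, let $[\eta]$ be its image when $\theta$ is reduced modulo $2\pi$ to $[0,2\pi)$. Let $\tau$ be the point mass at $2\pi u/\|u\|^2$, and put $J_K=K^{-1}\sum_{j=1}^K\tau^j$.

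Decompose $\eta=\sum_{j\in\mathbb Z}\tau^j\eta_j$, with each $\eta_j$ carried by $\{0\le\theta<2\pi\}$. Then $[\eta]=\sum_j\eta_j$, and
\[
\|J_K\eta-J_K[\eta]\|_1\le\sum_j\|\eta_j\|_1\min(2,2|j|/K)\longrightarrow0\qquad(K\to\infty).
\]
So $\limsup_K\|J_K\eta\|_1\le\|[\eta]\|_1$. Convolving the noise with $J_K$ does not change the expectation of a loss that is $2\pi$-periodic in $\theta$. We obtain the following principle.
\begin{itemize}
\item[(P)] Consider a sequence of pairs of systems with $\cS=I$, in which each pair has a common noise law $\mu$ and shift laws $\alpha,\alpha'$. If $\|[\mu(\alpha-\alpha')]\|_1\to0$, then the difference of the future risks tends to zero for each VC loss that is $2\pi$-periodic in $\theta$.
\end{itemize}

\textbf{Step 2: The rule acts separately at each frequency.}
Suppose that $\varphi_\alpha(u)=\varphi_{\alpha'}(u)$. The measures
\[
\omega_r(B)=\int e^{ir\theta}1_B(v)\,d(\alpha-\alpha'),\qquad r=0,1,
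\]
on $u^\perp$ then have total mass zero. Each is therefore a finite linear combination of measures $\kappa-\delta_0$, with $\kappa$ a probability measure on $u^\perp$. The average $\bar\kappa=K^{-1}\sum_{j=0}^{K-1}\kappa^j$ satisfies $\|\bar\kappa(\kappa-\delta_0)\|_1\le2/K$. Let $\lambda_K$ be the convolution of these finitely many averages. Then $\|\lambda_K\omega_r\|_1\to0$ for $r=0,1$.

Let $\mu_K$ be the law under which $\theta$ has density $(1+\cos\theta)/(2\pi)$ on $[0,2\pi)$ and $v$ is independent with law $\lambda_K$. Then
\[
[\mu_K(\alpha-\alpha')](d\theta,dv)=\frac{d\theta}{2\pi}\,\Big(\lambda_K\omega_0+\operatorname{Re}\big(e^{-i\theta}\lambda_K\omega_1\big)\Big)(dv),
\]
and the norm of this measure tends to zero.

The functions $\cos\theta$ and $\sin\theta$ are VC losses, since their translates lie in a two-dimensional space. As $\varphi_{\mu_K}(u)=1/2$, the future risks for $e^{i\theta}$ are $\varphi_{\Gamma(\alpha)}(u)/2$ and $\varphi_{\Gamma(\alpha')}(u)/2$ for every $K$. By (P) they are equal. Hence there is a function $F_u$ on the closed unit disc such that
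\[
\varphi_{\Gamma(\alpha)}(u)=F_u(\varphi_\alpha(u))\qquad\text{for all }\alpha .
\]

\textbf{Step 3: The rule is a signed random sum.}
Let $\cS$ be boundedly invertible. The systems $(\cS,0,A)$ and $(I,0,\cS A)$ generate the same data, so they have the same future risk for $e^{i\langle u,\cdot\rangle}$. With $\alpha=\law A$, this reads
\[
F_{\cS^*u}\big(\varphi_\alpha(\cS^*u)\big)=F_u\big(\varphi_\alpha(\cS^*u)\big).
\]
Every nonzero vector has the form $\cS^*u$, and $\varphi_\alpha(\cS^*u)$ ranges over the closed disc. Thus $F_u=F$ does not depend on $u\ne0$. Taking $\alpha=\delta_0$ and letting $u\to0$ gives $F(1)=1$.

It follows that $\varphi_{\Gamma(\alpha)}=F\circ\varphi_\alpha$ on all of $H$. Applying this to laws carried by a line shows that $F$ has the form \eqref{herz}. Let $\check\alpha$ be the image of $\alpha$ under $z\mapsto-z$. Since characteristic functions determine laws on $H$,
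\begin{equation}\label{signed}
\Gamma(\alpha)=\sum_{j,k\ge0}c_{jk}\,\alpha^j\check\alpha^k .
\end{equation}
It remains to exclude the terms with $k\ge1$.

\textbf{Step 4: An odd measure whose square is small.}
Let $U=e^{TV}$ with $V$ uniform on $[0,1]$, and define measures on $\R$ by
\[
b=\tfrac12\big(\law(U)+\law(-U)\big),\qquad s=\tfrac12\big(\law(U)-\law(-U)\big).
\]
Then $|s|=b$, $\check s=-s$ and $s((0,\infty))=1/2$. For an independent copy $U'=e^{TV'}$,
\[
\|s^2\|_1=\tfrac12\big\|\law(U+U')-\law|U-U'|\big\|_1 .
\]
Given $|V-V'|=h\in(0,1)$, the logarithms of $U+U'$ and $|U-U'|$ equal
\[
T\max(V,V')+\log(1\pm e^{-Th}),
\]
and the first term is uniform on $[Th,T]$. The total variation distance between the two conditional laws tends to zero as $T\to\infty$. By dominated convergence, $\|s^2\|_1\to0$.

Let $b_1,s_1$ and $b_2,s_2$ be the copies of $b,s$ on the first and second axis of $\R^2$. Let $Q=(0,\infty)^2$. For integers $a,a'\ge0$ we then have, as $T\to\infty$,
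\begin{equation}\label{monomial}
(s_1^as_2^{a'})(Q)=s^a((0,\infty))\cdot s^{a'}((0,\infty))\longrightarrow\tfrac14\,1\{a=a'=1\}.
\end{equation}

\textbf{Step 5: Reflections cannot be learned.}
Work in a three-dimensional subspace of $H$ with orthonormal coordinates $(\theta,v_1,v_2)$. For a real measure $\eta$ on it, define the complex measure $\eta^\flat(B)=\int e^{i\theta}1_B(v)\,d\eta$ on $\R^2$. This operation preserves convolution. Moreover, $(\check\eta)^\flat$ is obtained from $\eta^\flat$ by conjugation and reflection.

Consider the loss $\ell=e^{i\theta}1_Q(v_1,v_2)$, for which $\int\ell\,d\eta=\eta^\flat(Q)$. Its real and imaginary parts are VC losses. Indeed, the subgraphs of their translates are fixed Boolean combinations of sets from VC classes.

For signs $\tau_1,\tau_2$, define a probability measure by
\[
\kappa_{\tau_1\tau_2}(d\theta,dv)=\frac{d\theta}{4\pi}\,\big(b_1+b_2+\tau_1s_1\cos\theta+\tau_2s_2\sin\theta\big)(dv),\qquad0\le\theta<2\pi .
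\]
Take $\mu=\kappa_{++}$, $\alpha_+=(\delta_0+\kappa_{+-})/2$ and $\alpha_-=(\delta_0+\kappa_{-+})/2$. With $q=(s_1+is_2)/4$, integration over $\theta$ gives
\[
\mu^\flat=q,\qquad\alpha_\pm^\flat=\tfrac12(\delta_0\pm\bar q),\qquad(\check\alpha_\pm)^\flat=\tfrac12(\delta_0\mp q).
\]
Modulo $2\pi$, the measure $\alpha_+-\alpha_-$ has only the Fourier modes $\pm1$ in $\theta$. The same is true of $\mu(\alpha_+-\alpha_-)$, whose coefficient at each of them is $q\bar q=(s_1^2+s_2^2)/16$. Therefore
\[
\|[\mu(\alpha_+-\alpha_-)]\|_1\le2\|q\bar q\|_1\le\tfrac14\|s^2\|_1\longrightarrow0 .
\]

By \eqref{signed}, the two future risks are
\[
\sum_{j,k}c_{jk}\,2^{-j-k}\,\big(q\,(\delta_0\pm\bar q)^j(\delta_0\mp q)^k\big)(Q).
\]
By \eqref{monomial}, only the part of degree two in $s_1,s_2$ contributes to the limit of each term. That part is $\pm j\,q\bar q\mp k\,q^2$. We have $(q\bar q)(Q)=0$ and $q^2(Q)=i/32$. The term with index $(j,k)$ has modulus at most $c_{jk}$, because $|\ell|\le1$. By dominated convergence, the future risks tend to
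\[
\mp\frac i{32}\sum_{j,k}k\,2^{-j-k}c_{jk}.
\]
By (P) the two limits agree. Since $c_{jk}\ge0$, we conclude that $c_{jk}=0$ whenever $k\ge1$. This proves 2), with $\mathbb P(N=j)=c_{j0}$.

\textbf{Step 6: Sufficiency.}
Assume 2), and rescale the VC loss $\ell$ to take values in $[0,1]$. Random sums commute with $\cS$, so the future risk is $\sum_j\mathbb P(N=j)R_j$. Estimate it by $\sum_j\mathbb P(N=j)\widehat R_j$, with $\cL$ the class of translates of $\ell$. If $\cL$ has VC dimension at most $d\ge1$, Theorem~\ref{thm:upper} and Corollary~\ref{cor:rates} give
\[
\mathcal E_n(\Gamma,\ell)\le\E\min\big(1,(2N+1)C\sqrt{d/n}\big).
\]
This tends to zero by dominated convergence, which proves 1). It also proves the upper bound in \eqref{price}.

\textbf{Step 7: The matching lower bound.}
Let $\ell=1\{\langle z,u\rangle\le0\}$, $\cS=I$ and $h=1/(4\sqrt n)$. Consider two systems carried by the nonnegative integer multiples of $u$. In the first, the noise is Poisson with mean $1$ and the shift is zero. In the second, the noise and the shift are Poisson with means $1+h$ and $h$.

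The Kullback--Leibler divergence of the second law of the data from the first is at most $n(h^2+4h^2)=5/16$. By Pinsker's inequality, probabilities of events differ by at most $1/2$. The future risks are $e^{-1}$ and $e^{-1}\E e^{-h(N+1)}$. Le Cam's two-point bound gives
\[
\mathcal E_n(\Gamma,\ell)\ge\frac1{4e}\,\E\big(1-e^{-h(N+1)}\big)\ge\frac1{32e}\,\E\min\Big(1,\frac{N+1}{\sqrt n}\Big).
\]
This proves the first relation in \eqref{price}. The second follows by monotone convergence.
\end{proof}

\end{document}
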